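\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Hierarchical Coded Caching at Fixed Cache Sizes: Unbounded Tension Between Layers, and the Load Region Within a Constant Factor for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a server with $N$ files that reaches $K$ users through a tree with $L$ layers of caches, where all nodes of a layer have the same cache size and the same number of children. For two layers, both transmission loads can be minimized at once up to a multiplicative and an additive gap. This leaves two questions: 1) what the tradeoff between the loads is once the additive gap is removed; 2) what happens with more layers. We address both for arbitrary, possibly nonlinear, placement and delivery. For every $L$ and all cache sizes, an explicit linear program gives the load region within a factor of $62$ when $N\ge K^2$. The factor is $248$ when $N\ge\max\{K,(K/K_1)^2\}$, where $K_1$ is the number of children of the server. There is no additive gap and no cache is enlarged. The tension between layers is unbounded. For two layers with $K_2$ users per mirror site, $N\ge K_2^2$ and half of the library in every cache, a server load $R_1\le 1/16$ makes the best mirror load of order $\min\{K_2,1/R_1\}$. For three layers, simultaneous minimization can fail for any fixed multiplicative and additive gaps. We also settle the conjecture of Karamchandani, Niesen, Maddah-Ali and Diggavi on the load pair $(0,1)$: with half-library caches and $N\ge K_2$, it is achievable if and only if $K_2\le2$.
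\end{abstract}

\begin{IEEEkeywords}
hierarchical coded caching, transmission load, coded placement, converse bound.
\end{IEEEkeywords}

\section{Introduction}
A network can fill its caches while it is idle and so transmit less when it is busy. Maddah-Ali and Niesen \cite{MN} showed that caches also let one coded message serve many users with different demands. In their model a server with $N$ files broadcasts to $K$ users, each of which stores $M$ files. The caches are filled in a placement phase, before the demands are known, and the demands are served in a delivery phase. The size of the worst-case broadcast, measured in files, is the transmission load. A placement is uncoded if the caches hold plain packets of the files. For $N\ge K$ their scheme (the MN scheme) is optimal under uncoded placement \cite{WTP}, and it is within a factor of about $2$ of every scheme \cite{YMA}. So the single-layer problem is solved up to a purely multiplicative constant at every cache size.

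\subsection{Hierarchical network model}
Content delivery networks place caches at several depths of a tree. Karamchandani, Niesen, Maddah-Ali and Diggavi \cite{KNMD} introduced the two-layer case. The server broadcasts with load $R_1$ to $K_1$ mirror sites, and each mirror site broadcasts with load $R_2$ to $K_2$ users of its own. Their leading question was whether lowering one load forces the other one up. They proved that there is no such tension beyond a constant multiplicative and additive gap, and they conjectured that some tension exists within this gap. Zhang et al.\ \cite{ZWX} reduced both constants. Liu, Zhang and Xie studied the tension for one mirror site with two users, as reviewed in \cite[Section I-B]{PRR}. Further schemes appear in \cite{WWCY,UR} and, with coded placement, in \cite{PRR,PRR2}.

Kong, Wu and Cheng \cite{KWC} introduced hierarchical placement delivery arrays (HPDAs). For a family of cache sizes, their first construction attains the smallest $R_1$ that uncoded placement allows. In their comparison this scheme also has the largest $R_2$, which they read as a tradeoff between the two loads. This observation is our starting point. The known approximations cannot tell whether the large $R_2$ is necessary, since an additive gap does not distinguish a vanishing server load from a constant one. To our knowledge, no approximation of the load region without an additive gap was known for two layers, and no constant-gap approximation was known for three or more layers of caches.

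\subsection{Contribution and paper organization}
All our lower bounds hold for arbitrary placement and delivery.
\begin{itemize}
\item For any number of layers and any cache sizes, we determine the load region within a factor of $62$ if $N\ge K^2$, and of $248$ if $N\ge\max\{K,(K/K_1)^2\}$ (Theorem \ref{th-main}). For two layers with $K_1\ge K_2$, the second condition is the usual assumption $N\ge K_1K_2$.
\item For two layers and any $N$, we prove a product-type lower bound on the two loads (Theorem \ref{th-two}). With half-library caches, $N\ge K_2^2$ and $R_1\le1/16$, it gives the order of the tradeoff (Corollary \ref{co-half}). It also shows that, in a high-memory regime, the large $R_2$ of the scheme in \cite{KWC} is asymptotically the best possible (Remark \ref{re-hpda}).
\item The no-tension theorem of \cite{KNMD} does not extend to three layers, whatever the constants, even when $N=K$ (Corollary \ref{co-three}).
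\item For two layers with $M_1+M_2=N$ and a silent server, we give a lower bound on $R_2$ that is exact for $M_1\le N/K_2$ (Theorem \ref{th-zero}). It settles the conjecture of \cite{KNMD} (Corollary \ref{co-conj}).
\end{itemize}

The main tool is a converse argument in which each user repeats its demands after a delay of its own. A cut-set bound charges every cache its full size. The new argument charges a cache only for the information that it shares with the messages from above. This makes rigorous the overlap heuristic in \cite[footnote 3]{KNMD}. Applying submodularity to the messages for several demand vectors, and averaging over demands, are established techniques for one layer \cite{GR,WLG,YMA}.

Section \ref{sec-model} gives the model and the earlier results. Section \ref{sec-poly} defines the achievable region, and Section \ref{sec-main} states the main results. They are proved in Sections \ref{sec-proof}--\ref{sec-zero} and the Appendix. Section \ref{sec-concl} concludes.

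\subsection{Notations}
\begin{itemize}
\item $[a:b]=\{a,a+1,\ldots,b\}$, $[a]=[1:a]$ and $x^+=\max\{x,0\}$. We set $1/0=\infty$ and $1/\infty=0$.
\item $\be_1,\ldots,\be_L$ are the unit vectors of $\mathbb{R}^L$, and $\be_0=\mathbf{0}$. The plain letter $e$ is Euler's number.
\item A vector \emph{dominates} another if it is at least as large in every coordinate.
\end{itemize}

\section{Problem Definitions and Prior Works}
\label{sec-model}
\subsection{Hierarchical Caching System}
The network is a rooted tree with layers $0,1,\ldots,L$. The root is the server, each node of layer $\ell-1$ has $K_\ell\ge1$ children, and the nodes of layer $L$ are the users. A node of layer $\ell$ has
\[
n_\ell=K_{\ell+1}K_{\ell+2}\cdots K_L
\]
users in its subtree. Thus $n_L=1$, and there are $K=n_0$ users in all. The library $W=(W_1,\ldots,W_N)$ consists of independent files, each uniform on $\{0,1\}^B$.
\begin{itemize}
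\item \textbf{Placement phase:} Each node $w$ of layer $j\in[L]$ stores an arbitrary function $Z_w$ of $W$ with at most $M_jB$ bits. We write $\mu_j=M_j/N$ and $\bmu=(\mu_1,\ldots,\mu_L)$.
\item \textbf{Delivery phase:} A demand vector $\bd\in[N]^K$ is announced. Each non-leaf node $v$ broadcasts a message $X_v^{\bd}$ to its children. The message of the server is a function of $W$. Any other message $X_v^{\bd}$ is a function of $Z_v$ and the message of the parent of $v$. Messages sent into layer $\ell$ have at most $R_\ell B$ bits, and $R_\ell$ is called the load of layer $\ell$. User $k$ decodes $W_{d_k}$ from its cache and the message of its parent.
\end{itemize}
A vector $\bR=(R_1,\ldots,R_L)$ is \emph{achievable} at $\bmu$ if there is a sequence of schemes with $B\to\infty$, memory ratios at most $\mu_j+o(1)$, loads at most $R_\ell+o(1)$, and error probability $o(1)$ for every $\bd$. The achievable vectors form the \emph{load region} $\mathcal{R}^*(\bmu)$. We write $R_\ell^*$ for the minimum of $R_\ell$ over this region. Shared randomness would not change the region: there are finitely many demands, so one good realization can be fixed.

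\subsection{Prior Works}
Let $L=2$ and $N\ge K$. By \cite[Theorem 1 and the discussion after it]{KNMD}, a single achievable pair satisfies
\begin{equation}
\label{eq-knmd}
R_\ell\le 60\,(R_\ell^*+16),\qquad \ell=1,2.
\end{equation}
In \cite{ZWX} the constants become $48$ and $4$. For $K_1=1$ and $\mu_1=\mu_2=1/2$, it is noted in \cite[Example 2]{KNMD} that $(0,K_2/2)$ and approximately $(1/2,1)$ are achievable, and it is conjectured that $(0,1)$ is not.

For each integer $t$ with $K_2<t<K$, the HPDA of \cite[Theorem 2]{KWC} gives a scheme with
\begin{equation}
\label{eq-kwc}
\mu_1=\frac{\binom{K-K_2}{t-K_2}}{\binom{K}{t}},\qquad \mu_1+\mu_2=\frac tK,\qquad R_1=\frac{K-t}{t+1},\qquad R_2\le R_1+K_2\mu_1.
\end{equation}
In that scheme a mirror site has no packet in common with any of its users.

\section{The Hierarchical Memory-Load Polyhedron}
\label{sec-poly}
We use one family of basic schemes. Layer $a$ stores the whole library and serves layer $b$ by the MN scheme with coding gain $g$.

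\begin{definition}
\label{def-poly}
For $b\in[L]$, $a\in[0:b]$ and $g\in[n_a/n_b]$, let $\Gamma(a,b,g)$ be the point $(\bmu,\bR)$ with
\[
\bmu=\be_a+\frac{(g-1)n_b}{n_a}\,\be_b,\qquad
R_\ell=\begin{cases}0,&\ell\le a,\\ \min\{n_{\ell-1},\,n_a/g\},&\ell>a.\end{cases}
\]
Let $\mathcal{P}$ be the set of points that dominate a convex combination of the points $\Gamma(a,b,g)$, and let $\mathcal{R}(\bmu)=\{\bR\mid(\bmu,\bR)\in\mathcal{P}\}$.
\end{definition}

The set $\mathcal{P}$ is a closed convex polyhedron. Membership in it is a linear program with at most $L(L+1)K$ variables.

A continuous parameter is more convenient in proofs. For any $a\in[0:L]$, $b\in[L]$ and real $s$ with $n_b\le s\le\infty$, let $\Pi(a,b,s)$ be the point with
\begin{equation}
\label{eq-pi}
\bmu=\be_a+\frac{n_b}{s}\,\be_b,\qquad
R_\ell=\begin{cases}0,&\ell\le a,\\ \min\{n_{\ell-1},\,s\},&\ell>a.\end{cases}
\end{equation}
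Every such point lies in $\mathcal{P}$. If $a\le b$ and $s<\infty$, it dominates $\Gamma(a,b,\lceil n_a/s\rceil)$. Otherwise $s\ge n_a$, and it dominates $\Gamma(a,L,1)$.

\begin{example}
\label{ex-half}
Let $L=2$ and $0\le\rho\le1$. The point
\[
\tfrac12\,\Pi(1,2,2/\rho)+\tfrac{\rho}{2}\,\Pi(0,2,2)+\tfrac{1-\rho}{2}\,\Pi(2,2,\infty)
\]
has $\mu_1=\mu_2=1/2$, $R_1\le\rho$ and $R_2\le\rho+\min\{K_2/2,1/\rho\}$. Each user duplicates a small part of the cache of its mirror site, so the mirror site can multicast. The memory spent on duplicates leaves a part of the library uncovered, and the server has to supply it.
\end{example}

\begin{theorem}
\label{th-ach}
For all parameters, every vector in $\mathcal{R}(\bmu)$ is achievable with uncoded placement.
\end{theorem}
\begin{proof}
By memory sharing it is enough to achieve $\Gamma(a,b,g)$. Each node of layer $a$ holds the library, so nothing is sent into layers $\ell\le a$. Such a node has $Q=n_a/n_b$ descendants in layer $b$. As in \cite{MN}, split each file into $\binom{Q}{g-1}$ packets indexed by the $(g-1)$-subsets of these descendants, and store each packet at the members of its subset.

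Delivery has $n_b$ rounds. In each round every node of layer $b$ requests the file of one of its users. For each $g$-subset, form the XOR of the $g$ packets that are requested by one member and stored by the other members. As in \cite{MND,KNMD}, a node of layer $\ell-1$ with $a<\ell\le b$ sends only the XORs whose subsets meet its own $n_{\ell-1}/n_b$ descendants in layer $b$. Its load is at most
\[
n_b\,\frac{\min\left\{\frac{n_{\ell-1}}{n_b}\binom{Q-1}{g-1},\ \binom Qg\right\}}{\binom{Q}{g-1}}\le\min\left\{n_{\ell-1},\frac{n_a}{g}\right\}.
\]
Each node of layer $b$ decodes the files of its users and routes them down. So for $\ell>b$ the load is $n_{\ell-1}\le n_b\le n_a/g$.
\end{proof}

\section{Main Results}
\label{sec-main}
Our main theorem says that, for large libraries, no scheme does much better than $\mathcal{P}$.

\begin{theorem}
\label{th-main}
Let $L$, $K_1,\ldots,K_L$ and $\bmu$ be arbitrary, and let $\bR\in\mathcal{R}^*(\bmu)$.
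\begin{enumerate}
\item If $N\ge K^2$, then $62\,\bR\in\mathcal{R}(\bmu)$.
\item If $N\ge\max\{K,(K/K_1)^2\}$, then $248\,\bR\in\mathcal{R}(\bmu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1) is proved in Section \ref{sec-proof} and part 2) in the Appendix.
\end{proof}

With Theorem \ref{th-ach} this gives $\mathcal{R}(\bmu)\subseteq\mathcal{R}^*(\bmu)\subseteq\frac1{62}\mathcal{R}(\bmu)$ for $N\ge K^2$. Under either condition on $N$, every coded scheme can be replaced by an uncoded one that has the same caches and loses a constant factor on all layers at once. The constant does not depend on the depth of the tree.

The next results describe the shape of the region.

\begin{theorem}
\label{th-two}
Let $L=2$, let $N$ be arbitrary, and put $\varepsilon=K_2/N$. Every $(R_1,R_2)\in\mathcal{R}^*(\bmu)$ satisfies
\begin{equation}
\label{eq-two}
4R_2\big(\mu_1+\mu_2-1+(1+\varepsilon)R_1\big)\ \ge\ \left[\left(1-\mu_2-2R_1-\Big(\frac1{K_2}+\varepsilon\Big)R_2\right)^{\!+}\right]^2 .
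\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec-two}.
\end{proof}

\begin{corollary}
\label{co-half}
Let $L=2$, $\mu_1=\mu_2=1/2$ and $N\ge K_2^2$. Every achievable pair with $R_1\le1/16$ and $R_2\le K_2/16$ satisfies
\[
R_1R_2\ge\frac1{128}.
\]
Hence, for a given $R_1\le1/16$, the least achievable $R_2$ lies between $\frac1{128}\min\{K_2,1/R_1\}$ and $2\min\{K_2,1/R_1\}$.
\end{corollary}
\begin{proof}
Here $\varepsilon\le1/K_2$. So the left side of \eqref{eq-two} is at most $8R_1R_2$, and the right side is at least $(\frac12-\frac18-\frac18)^2=\frac1{16}$. The upper bound is Example \ref{ex-half} with $\rho=R_1$.
\end{proof}

In this network $R_1^*=0$ and $R_2^*\le2$, but insisting on $R_1=0$ costs a factor of order $K_2$ in $R_2$. The effect disappears if the caches of the mirror sites are doubled, since $\Pi(1,2,2)$ then gives the pair $(0,2)$. This is why Theorem \ref{th-main} keeps the cache sizes fixed.

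\begin{remark}
\label{re-hpda}
Fix $K_1\ge2$, let $K_2\to\infty$ with $N\ge K_2^3$, and take $t=K-K_1$ in \eqref{eq-kwc}. Then $\mu_1\to(1-1/K_1)^{K_1}$, $\mu_1+\mu_2=1-1/K_2$ and $R_1\le1/(K_2-1)$. The factor multiplying $4R_2$ in \eqref{eq-two} is at most $2/(K_2(K_2-1))$. So for $R_2\le K_2$ the left side is $O(1/K_2)$. It follows that every scheme with these caches and this $R_1$ has
\[
R_2\ge K_2\mu_1-O(\sqrt{K_2}).
\]
The HPDA scheme has $R_2\le K_2\mu_1+1$. Given its $R_1$, its $R_2$ is therefore asymptotically optimal among all schemes, although $R_2^*\le1/\mu_2$ stays bounded.
\end{remark}

With two layers, the additive term in \eqref{eq-knmd} hides the tension. With three layers no additive term can do so.

\begin{corollary}
\label{co-three}
Let $L=3$, $K_1=K_2=K_3=q\ge6$, $N=q^3$ and $\bmu=(\frac12,\frac12,0)$. If an achievable vector satisfies $R_\ell\le c\,(R_\ell^*+1)$ for $\ell=1,2$, then $c\ge\sqrt q/20$.
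\end{corollary}
\begin{proof}
The points $\frac12\Pi(1,3,\infty)+\frac12\Pi(2,3,\infty)$ and $\Pi(0,2,2q)$ show that $R_1^*=0$ and $R_2^*\le2q$. Thus $R_1\le c$ and $R_2\le3cq$.

Group the library into $q^2$ large files, each made of $q$ files. A node of layer $2$ can obtain any large file: its $q$ users request the components, and it simulates their decoders. This adds only $o(B)$ bits to its cache, because $\mu_3=0$. Hence $(R_1/q,R_2/q)$ is achievable in the two-layer network with $K_1=K_2=q$, with $q^2$ files and with half-library caches.

If $c\le q/48$, Corollary \ref{co-half} applies and gives $3c^2/q\ge1/128$, so $c\ge\sqrt q/20$. If $c>q/48$, the same conclusion follows from $q\ge6$.
\end{proof}

When the server is silent we can also give an exact answer.

\begin{theorem}
\label{th-zero}
Let $L=2$ and $M_1+M_2=N$, with $N$, $K_1$ and $K_2$ arbitrary. If $(0,R_2)$ is achievable, then
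\begin{equation}
\label{eq-zero}
R_2\ge M_1\left(1-\Big(1-\frac1N\Big)^{K_2}\right).
\end{equation}
If $M_1\le N/K_2$, this bound is achieved, with coded placement at the mirror sites.
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec-zero}.
\end{proof}

\begin{corollary}
\label{co-conj}
Let $L=2$, $M_1=M_2=N/2$ and $N\ge K_2$. The pair $(0,1)$ is achievable if and only if $K_2\le2$.
\end{corollary}
\begin{proof}
The pair $(0,K_2/2)$ is achievable by Example \ref{ex-half}. If $N\ge K_2\ge3$, then \eqref{eq-zero} gives $R_2\ge\frac12(3-3/N+1/N^2)\ge19/18$.
\end{proof}

\section{Proof of Theorem \ref{th-main}}
\label{sec-proof}
Fix $\bR\in\mathcal{R}^*(\bmu)$ and a sequence of schemes that achieves it. There are finitely many variables $W_n$, $Z_w$ and $X_v^{\bd}$. Along a subsequence, all their joint entropies divided by $B$ converge. In this section and the next, $H$ and $I$ denote the limits. They obey the Shannon inequalities, together with $H(W)=N$, $H(Z_w)\le M_j$ for $w$ in layer $j$, and $H(X_v^{\bd})\le R_\ell$ for $v$ in layer $\ell-1$. We say that $A$ \emph{determines} $A'$ if $H(A'|A)=0$.

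Let $w$ be a node in the subtree of $v$. Write $Z_{(v,w)}$ for the caches strictly between $v$ and $w$, and $Z_{(v,w]}$ for these together with $Z_w$. The collection $Z_{(v,v]}$ is empty. The pair $(X_v^{\bd},Z_{(v,w]})$ determines $X_w^{\bd}$ if $w$ is not a leaf. By Fano's inequality, it determines $W_{d_k}$ if $w$ is user $k$.

For $\ell\in[L]$, let $u_\ell$ be the average over all users $k$ of $H(W|Z_{(v,k]})/N$, where $v$ is the ancestor of $k$ in layer $\ell-1$. It is the fraction of the library that is missing from layers $\ell,\ldots,L$ along a path. We have
\begin{equation}
\label{eq-u}
0\le u_1\le\cdots\le u_L,\qquad u_L\ge1-\mu_L,\qquad u_\ell\le R_\ell .
\end{equation}
The last inequality holds because $W$ is determined by $Z_{(v,k]}$ and $N$ messages of $v$, one for each value of $d_k$.

\subsection{Example of the Delayed Demands}
Take one mirror site with two users, and independent uniform file indices $D_{k,i}$. Consider the two sequences of demand vectors
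\[
\begin{array}{llll}
\bp_1=(D_{1,1},D_{2,1}),&\bp_2=(D_{1,2},D_{2,2}),&\bp_3=(D_{1,3},D_{2,3}),&\ldots\\[2pt]
\bq_1=(D_{1,1},D_{2,0}),&\bq_2=(D_{1,2},D_{2,1}),&\bq_3=(D_{1,3},D_{2,2}),&\ldots
\end{array}
\]
The vector $\bq_i$ repeats the first entry of $\bp_i$, and $\bq_{i+1}$ repeats the second. Given the cache of user $1$, the messages for $\bp_i$ and $\bq_i$ determine the same new file. So either the two messages share information, or they carry information about that cache. The same holds for user $2$ with $\bq_{i+1}$.

The delays let us add up the first alternative over the users, and the total is at most the size of one message. They also let us add up the second alternative over $i$, and the total is at most what the cache shares with the mirror site and the server's messages. The next two lemmas carry out these two summations on a general tree.

\subsection{Two Entropy Inequalities}
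Number the users from left to right, so that the users in the subtree of a node $w$ are $\alpha(w)+1,\ldots,\beta(w)$. Let $D_{k,i}$, for $k\in[K]$ and $i\in\mathbb{Z}$, be independent and uniform on $[N]$. For $i\ge1$ put
\[
\bp_i=(D_{k,i})_{k\in[K]},\qquad \bq_i=(D_{k,i-k+1})_{k\in[K]}.
\]
For $i\ge1$, the variable $D_{k,i}$ occurs in exactly two of these vectors, namely $\bp_i$ and $\bq_{i+k-1}$. Let $X_v[i,i']$ be the collection of the messages of $v$ for $\bp_1,\ldots,\bp_i$ and $\bq_1,\ldots,\bq_{i'}$. Entropies are evaluated for fixed demands, and $\E$ is the average over the demands.

Let $w$ be a node of layer $j\ge\ell$, and let $v$ be its ancestor in layer $\ell-1$. Define
\[
\lambda_w(\ell,i)=\E\, I\big(X_v^{\bp_i};Z_w\ \big|\ X_v[i-1,\,i+\beta(w)-1],\ Z_{(v,w)}\big).
\]
For $j<\ell$ put $\lambda_w(\ell,i)=0$. For a real number $\tau>0$, which we call the \emph{time}, let $\Lambda_j(\ell,\tau)$ be the average of $\lambda_w(\ell,\lceil N\tau\rceil)$ over the nodes $w$ of layer $j$. Both lemmas below hold for every $N$.

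\begin{lemma}
\label{le-need}
For all $\ell\in[L]$, $h\in[\ell-1:L]$ and $\tau>0$,
\[
\sum_{j=h+1}^{L}\frac{\Lambda_j(\ell,\tau)}{n_j}\ \ge\ u_\ell-\Big(2\tau+\frac KN+\frac1{n_h}\Big)R_\ell .
\]
\end{lemma}
\begin{proof}
Put $i=\lceil N\tau\rceil$ and fix a node $v$ of layer $\ell-1$. For a collection $C$ of caches, an integer $k\in[0:K]$ and a node $w$ in the subtree of $v$, let
\[
\eta_k(C)=\E\,H\big(X_v^{\bp_i}\ \big|\ X_v[i-1,\,i+k-1],\ C\big),\qquad
\Delta_w=\eta_{\alpha(w)}(Z_{(v,w]})-\eta_{\beta(w)}(Z_{(v,w]}).
\]
Since $0\le\eta_k(C)\le R_\ell$, we have $\Delta_w\le R_\ell$.

Suppose that $w$ is not a leaf, and put $C=Z_{(v,w]}$. For each child $w'$ of $w$,
\[
\eta_{\alpha(w')}(C)\ge\eta_{\alpha(w')}(C,Z_{w'}),\qquad
\eta_{\beta(w')}(C)=\eta_{\beta(w')}(C,Z_{w'})+\lambda_{w'}(\ell,i).
\]
The user intervals of the children partition the user interval of $w$. Hence
\begin{equation}
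\label{eq-rec}
\Delta_w=\sum_{w'}\big(\eta_{\alpha(w')}(C)-\eta_{\beta(w')}(C)\big)\ge\sum_{w'}\big(\Delta_{w'}-\lambda_{w'}(\ell,i)\big).
\end{equation}

Now suppose that $w$ is user $k$. Put $C=Z_{(v,k]}$ and $S=X_v[i-1,i+k-2]$. Then
\begin{align}
\Delta_w&=\E\,I\big(X_v^{\bp_i};X_v^{\bq_{i+k-1}}\ \big|\ S,C\big)\ \ge\ \E\,H(W_{D_{k,i}}|S,C)\nonumber\\
&\ge\frac1N\,\E\,H(W|S,C)\ \ge\ \frac{H(W|C)}{N}-\Big(2\tau+\frac KN\Big)R_\ell.\label{eq-leaf}
\end{align}
The first inequality holds because each of the two messages, together with $C$, determines $W_{D_{k,i}}$. The second holds because $D_{k,i}$ is uniform and independent of the demand vectors used in $S$, and entropy is subadditive. The third holds because $S$ consists of $2i+k-3\le2N\tau+K$ messages.

Layer $j$ has $K/n_j$ nodes. Sum $\Delta_w\le R_\ell$ over all nodes $w$ of layer $h$, apply \eqref{eq-rec} down to the users, and use \eqref{eq-leaf}. This gives
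\[
\frac{K}{n_h}R_\ell\ \ge\ K\Big(u_\ell-\Big(2\tau+\frac KN\Big)R_\ell\Big)-\sum_{j>h}\frac K{n_j}\Lambda_j(\ell,\tau),
\]
which is the claim.
\end{proof}

The second lemma bounds the total of these charges over time. The layer under observation may move towards the server as time passes, and no cache is charged twice. This is what makes the final constant independent of $L$.

\begin{lemma}
\label{le-budget}
Let $t\ge0$ and $r\in[L]$, and let $\ell(\cdot):(0,t]\to[r:L]$ be nonincreasing. Put $z_j(\tau)=\Lambda_j(\ell(\tau),\tau)$. Then
\begin{align}
\int_0^t z_j(\tau)\,d\tau&\le\mu_j\qquad\text{for every }j\in[L],\label{eq-mem}\\
\sum_{j=r}^L\int_0^t z_j(\tau)\,d\tau&\le\sum_{j=r}^L\mu_j-1+u_r+\Big(2t+\frac KN\Big)R_r.\label{eq-overlap}
\end{align}
\end{lemma}
\begin{proof}
For $j<r$ we have $z_j=0$, so only $j\ge r$ matters. We first treat a finite sequence $\ell_1\ge\cdots\ge\ell_T\ge r$, where $T\ge0$.

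Fix a node $w$ of layer $j\ge r$, with ancestor $v$ in layer $r-1$. The indices $i$ with $\ell_i\le j$ form a final segment of $[T]$. For these $i$, let $v_i$ be the ancestor of $w$ in layer $\ell_i-1$, and put
\[
G_i^-=\big(X_{v_i}[i-1,\,i+\beta(w)-1],\,Z_{(v_i,w)}\big),\qquad
G_i=\big(X_{v_i}[i,\,i+\beta(w)-1],\,Z_{(v_i,w)}\big).
\]
Then $\lambda_w(\ell_i,i)=\E[H(Z_w|G_i^-)-H(Z_w|G_i)]$.

The node $v_{i+1}$ is $v_i$ or an ancestor of $v_i$. The collection $G_{i+1}^-$ contains its messages for all demand vectors used in $G_i$, and all caches strictly between it and $w$. So $G_{i+1}^-$ determines $G_i$. For the same reason, with $S=X_v[T,T+K-1]$, the pair $(S,Z_{(v,w)})$ determines every $G_i$. The sum therefore telescopes:
\begin{equation}
\label{eq-tel}
\sum_{i=1}^T\lambda_w(\ell_i,i)\le M_j-\E\,H(Z_w|S,Z_{(v,w)})\le M_j.
\end{equation}
Add the first inequality of \eqref{eq-tel} over the nodes $w$ below $v$ on the path to a user $k$. By the chain rule, the subtracted terms add up to
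\[
\E\,H(Z_{(v,k]}|S)\ge H(Z_{(v,k]})-(2T+K)R_r=N-H(W|Z_{(v,k]})-(2T+K)R_r.
\]
Write $\bar\lambda_j$ for the average of $\lambda_w$ over layer $j$. Averaging over all users gives
\begin{equation}
\label{eq-tel2}
\sum_{j=r}^L\sum_{i=1}^T\bar\lambda_j(\ell_i,i)\le\sum_{j=r}^LM_j-N+Nu_r+(2T+K)R_r.
\end{equation}

To pass to integrals, take $\xi\in(0,1]$ and $\tau_i=(i-1+\xi)/N$, so that $\lceil N\tau_i\rceil=i$. Let $T_\xi$ be the number of $i\ge1$ with $\tau_i\le t$. Then
\[
\int_0^tz_j(\tau)\,d\tau=\frac1N\int_0^1\sum_{i=1}^{T_\xi}\bar\lambda_j(\ell(\tau_i),i)\,d\xi,\qquad\int_0^1T_\xi\,d\xi=Nt.
\]
Apply \eqref{eq-tel} and \eqref{eq-tel2} with $\ell_i=\ell(\tau_i)$, and integrate over $\xi$.
\end{proof}

\subsection{General Proof of Theorem \ref{th-main}, Part 1)}
Assume $N\ge K^2$. From the given scheme we construct a point $(\hat{\bmu},\hat{\bR})\in\mathcal{P}$ with $\hat\mu_j\le\mu_j$ and $\hat R_r\le62R_r$ for all $j$ and $r$. The charges in Lemma \ref{le-need} tell us how much memory each layer may spend on multicasting. The remaining memory stores parts of the library in full, with different parts in different layers.

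\textbf{Step 1.} Choice of the layer under observation. Call $\ell\in[L]$ \emph{active} if $R_\ell<n_{\ell-1}u_\ell/36$. By \eqref{eq-u}, an active layer has $R_\ell\ge u_\ell>0$. For each active layer put
\[
t_\ell=\frac{5u_\ell}{27R_\ell}.
\]
Let $t^*$ be the largest $t_\ell$, or $0$ if no layer is active. For $0<\tau\le t^*$, let $\ell(\tau)$ be the largest active $\ell$ with $t_\ell\ge\tau$, and put
\[
V(\tau)=u_{\ell(\tau)},\qquad z_j(\tau)=\Lambda_j(\ell(\tau),\tau).
\]
For $\tau>t^*$ put $V(\tau)=z_j(\tau)=0$. The functions $\ell(\cdot)$ and $V$ are nonincreasing. We claim that
\begin{equation}
\label{eq-supply}
\sum_{j:\ n_j\tau\le1}\frac{z_j(\tau)}{n_j}\ge\frac5{12}V(\tau)\qquad\text{for all }\tau>0.
\end{equation}
To see this, let $\tau\le t^*$ and $\ell=\ell(\tau)$. Let $h$ be the largest index in $[\ell-1:L]$ such that $h=\ell-1$ or $n_h\tau>1$. Then $n_j\tau\le1$ for all $j>h$. Moreover,
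\[
\tau R_\ell\le\frac{5u_\ell}{27},\qquad
\frac KNR_\ell\le\frac{R_\ell}{K}\le\frac{R_\ell}{n_{\ell-1}}\le\frac{u_\ell}{36},\qquad
\frac{R_\ell}{n_h}\le\max\Big\{\frac{R_\ell}{n_{\ell-1}},\tau R_\ell\Big\}\le\frac{5u_\ell}{27}.
\]
Lemma \ref{le-need} now gives \eqref{eq-supply}, because $1-\frac{10}{27}-\frac1{36}-\frac5{27}=\frac5{12}$.

\textbf{Step 2.} Memory for multicasting. Define
\[
\omega(\tau)=\frac53\cdot\frac{V(\tau)-V(e\tau)}{\tau}\ge0,\qquad
m(t)=\int_t^\infty\omega(\tau)\,d\tau=\frac53\int_t^{et}\frac{V(\tau)}{\tau}\,d\tau .
\]
For $t>0$ the function $m$ is continuous and nonincreasing, it vanishes for $t\ge t^*$, and
\begin{equation}
\label{eq-m}
m(t)\le\tfrac53V(t).
\end{equation}
Let $m(0)$ be its limit at $0$.

Split $\omega(\tau)=\sum_j\omega_j(\tau)$ among the layers $j$ with $n_j\tau\le1$, in proportion to $z_j(\tau)/n_j$. Put $\omega_j(\tau)=0$ for all other $j$, and also whenever $\omega(\tau)=0$. Since $\omega(\tau)\le\frac4\tau\cdot\frac5{12}V(\tau)$, inequality \eqref{eq-supply} yields
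\begin{equation}
\label{eq-omega}
\frac{n_j\tau}{4}\,\omega_j(\tau)\le\min\Big\{z_j(\tau),\ \frac{\omega_j(\tau)}4\Big\}.
\end{equation}
The memory that layer $j$ reserves for multicasting is
\[
\zeta_j=\int_0^\infty\frac{n_j\tau}{4}\,\omega_j(\tau)\,d\tau .
\]
By \eqref{eq-omega}, and by \eqref{eq-mem} with $t=t^*$ and $r=1$, we have $\zeta_j\le\mu_j$.

\textbf{Step 3.} Construction of the point. Put $y_0=0$ and
\[
y_r=\Big(1-\sum_{j=r}^L(\mu_j-\zeta_j)\Big)^+,\qquad r\in[L+1].
\]
Then $0=y_0\le y_1\le\cdots\le y_{L+1}=1$. Think of $x\in(0,1]$ as a position within each file, and let $a(x)$ be the index $a$ with $y_a<x\le y_{a+1}$. For $x>0$ put
\[
\theta(x)=\sup\{t>0\mid m(t)\ge x\},
\]
where $\sup\emptyset=0$. The function $\theta$ is nonincreasing, and $m(\theta(x))\le x$ with equality if $\theta(x)>0$. For $t>0$ we have $\{x>0\mid\theta(x)\ge t\}=(0,m(t)]$. So $\theta$ maps Lebesgue measure on $\{\theta>0\}$ to the measure $\omega(\tau)\,d\tau$. In particular $\omega(\theta(x))>0$ for almost every $x$ with $\theta(x)>0$. Define
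\[
\pi(x)=\begin{cases}
\displaystyle\sum_{j:\ \omega_j(\theta(x))>0}\frac{\omega_j(\theta(x))}{\omega(\theta(x))}\ \Pi\Big(a(x),\,j,\,\frac4{\theta(x)}\Big),&\theta(x)>0,\\[14pt]
\Pi(a(x),L,\infty),&\theta(x)=0,
\end{cases}
\qquad
(\hat{\bmu},\hat{\bR})=\int_0^1\pi(x)\,dx .
\]
Every $j$ in the sum has $n_j\le1/\theta(x)$, so the points $\Pi$ are well defined. Since $\mathcal{P}$ is closed and convex, $(\hat{\bmu},\hat{\bR})\in\mathcal{P}$.

\subsubsection{Parameter computations}
By \eqref{eq-pi} and the change of variable $\tau=\theta(x)$,
\[
\hat\mu_j\le(y_{j+1}-y_j)+\zeta_j\le(\mu_j-\zeta_j)+\zeta_j=\mu_j .
\]
Position $x$ contributes to the load of layer $r$ exactly when $a(x)<r$, that is, when $x\le y_r$. Hence
\begin{equation}
\label{eq-load}
\hat R_r=\int_0^{y_r}\min\Big\{n_{r-1},\frac4{\theta(x)}\Big\}\,dx .
\end{equation}

\subsubsection{Verification of the loads}
Fix $r\in[L]$. There are three cases.
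\begin{itemize}
\item \emph{$y_r\le\frac53u_r$ and $r$ is not active.} Then $\hat R_r\le\frac53u_rn_{r-1}\le60R_r$.

\item \emph{$y_r\le\frac53u_r$ and $r$ is active.} Put $A=\frac53u_r$. For $\tau\le t_r$ we have $\ell(\tau)\ge r$, and so $V(\tau)\ge u_r$. Given $0<x\le A$, let $t=t_re^{-x/A}$. Then $t\le t_r\le et$, so $m(t)\ge A\ln(t_r/t)=x$. Thus $\theta(x)\ge t_re^{-x/A}$, and \eqref{eq-load} gives
\[
\hat R_r\le\frac4{t_r}\int_0^Ae^{x/A}\,dx=\frac{4A(e-1)}{t_r}=36(e-1)R_r\le62R_r .
\]

\item \emph{$y_r>\frac53u_r$.} Put $t=\theta(y_r)$, so that $m(t)\le y_r$. If $t>0$, then \eqref{eq-m} gives $\frac53V(t)\ge m(t)=y_r>\frac53u_r$. This forces $t\le t^*$ and $\ell(t)>r$, and so $\ell(\tau)>r$ on $(0,t]$. Therefore \eqref{eq-overlap} applies to this $t$ and $r$. It also applies if $t=0$. We use the first bound of \eqref{eq-omega} up to time $t$ and the second bound after it. Since $K/N\le1/K$, we get
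\[
\sum_{j\ge r}\zeta_j\le\sum_{j\ge r}\int_0^tz_j(\tau)\,d\tau+\frac{m(t)}4
\le\sum_{j\ge r}\mu_j-1+u_r+\Big(2t+\frac1K\Big)R_r+\frac{y_r}4 .
\]
As $y_r>0$, we have $y_r=1-\sum_{j\ge r}\mu_j+\sum_{j\ge r}\zeta_j$. Together with $u_r<\frac35y_r$, this gives
\[
\frac3{20}\,y_r\le\Big(2t+\frac1K\Big)R_r .
\]
Finally $\theta(x)\ge t$ for $x\le y_r$. So \eqref{eq-load} gives
\[
\hat R_r\le y_r\min\Big\{K,\frac4t\Big\}\le\frac{20}3(8+1)R_r=60R_r .
\]
\end{itemize}
Thus $(\bmu,62\bR)$ dominates a point of $\mathcal{P}$, which proves part 1). \hfill$\square$

\section{Proof of Theorem \ref{th-two}}
\label{sec-two}
Keep one mirror site and its users, and fix the demands of all other users. The same loads are achievable in this subnetwork, so we may assume $K=n_1=K_2$. Apply Lemma \ref{le-need} with $\ell=2$ and $h=1$, and apply \eqref{eq-overlap} with $\ell(\tau)\equiv2$ and $r=1$. For every $t\ge0$,
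\[
\int_0^t\Big(u_2-\Big(2\tau+\varepsilon+\frac1{K_2}\Big)R_2\Big)d\tau\le\int_0^t\Lambda_2(2,\tau)\,d\tau\le\mu_1+\mu_2-1+u_1+(2t+\varepsilon)R_1 .
\]
By \eqref{eq-u}, $u_2\ge1-\mu_2$ and $u_1\le R_1$. Put
\[
c=1-\mu_2-2R_1-\Big(\frac1{K_2}+\varepsilon\Big)R_2,\qquad \delta=\mu_1+\mu_2-1+(1+\varepsilon)R_1.
\]
Then $ct-R_2t^2\le\delta$ for all $t\ge0$. Taking $t=0$ gives $\delta\ge0$, which settles the case $c\le0$. If $c>0$, then $R_2>0$, and $t=c/(2R_2)$ gives $4R_2\delta\ge c^2$. \hfill$\square$

\section{Proof of Theorem \ref{th-zero}}
\label{sec-zero}
\subsection{The Scheme}
First let $M_1=N/K_2$. Label the packets of the library as $P_{k,\bx}$, with $k\in[K_2]$ and $\bx\in[N]^{K_2}$, where $P_{k,\bx}$ belongs to file $x_k$. Each file then has $K_2N^{K_2-1}$ packets.
\begin{itemize}
\item \textbf{Placement phase:} Each mirror site stores $\bigoplus_{k}P_{k,\bx}$ for every $\bx$, which takes $N/K_2$ files of memory. Its $k$-th user stores all $P_{k',\bx}$ with $k'\ne k$, which takes $N-N/K_2$ files.
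\item \textbf{Delivery phase:} Let the users of a mirror site request $d_1,\ldots,d_{K_2}$. The mirror site sends the stored sum for every $\bx$ that has $x_k=d_k$ for some $k$. User $k$ lacks only the packets $P_{k,\bx}$ with $x_k=d_k$, and it recovers each of them from the corresponding sum.
\end{itemize}
The server is silent, and the mirror site sends $N^{K_2}-(N-1)^{K_2}$ packets. This meets \eqref{eq-zero}. Smaller values of $M_1$ follow by memory sharing with $(M_1,M_2)=(0,N)$, where both loads are zero.

\subsection{The Lower Bound}
Here $H$ and $I$ are ordinary entropies along a sequence of schemes achieving $(0,R_2)$. Fix a mirror site, and let $Z_1,\ldots,Z_{K_2}$ be the caches of its users. Let $Z$ consist of its own cache and the messages of the server for all demand vectors. Then $H(Z)\le M_1B+o(B)$, and every message of the mirror site is a function of $Z$. Fano's inequality gives $H(W|Z,Z_k)=o(B)$. Since $M_1+M_2=N$, it follows that
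\begin{equation}
\label{eq-indep}
H(Z)=M_1B+o(B),\qquad I(Z;Z_k)=o(B).
\end{equation}

We use the copy technique of Zhang and Yeung \cite{ZY}. Let $W^1,\ldots,W^{K_2}$ be libraries that are conditionally independent given $Z$, with each $(W^k,Z)$ distributed as $(W,Z)$. Let $C_k$ be the cache of user $k$ computed from $W^k$. We choose $d_1,\ldots,d_{K_2}$ in turn, and write $S_k=(C_j,W^j_{d_j})_{j\le k}$.

Suppose that $d_1,\ldots,d_{k-1}$ have been chosen, and put $E=(S_{k-1},C_k)$. We know that $H(W^k|Z,C_k)=o(B)$ and that $Z$ is a function of $W^k$. Therefore
\[
\sum_{n=1}^NI(Z;W_n^k|E)\ge\sum_{n=1}^NH(W^k_n|E)-o(B)\ge H(W^k|E)-o(B)\ge H(Z|E)-o(B).
\]
Let $d_k$ be the index of the largest term on the left. Then $H(Z|S_k)\le(1-1/N)H(Z|S_{k-1})+o(B)$. After $K_2$ steps, \eqref{eq-indep} gives
\begin{equation}
\label{eq-greedy}
I(Z;S_{K_2})\ge M_1B\left(1-\Big(1-\frac1N\Big)^{K_2}\right)-o(B).
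\end{equation}

Let $Y$ be the message of the mirror site for these demands, with the demands of all other users fixed. Since $Y$ is a function of $Z$, it serves every copy of the library. That is, $H(W^k_{d_k}|Y,C_k)=o(B)$ for every $k$. Hence
\[
I(Z;S_{K_2})\le H(Y)+I(Z;C_1,\ldots,C_{K_2})+o(B)\le H(Y)+\sum_kI(Z;C_k)+o(B)\le R_2B+o(B).
\]
The second inequality uses the conditional independence of the $C_k$ given $Z$, and the third uses \eqref{eq-indep}. Comparing with \eqref{eq-greedy} proves \eqref{eq-zero}. \hfill$\square$

\section{Conclusion}
\label{sec-concl}
For trees that are uniform within each layer and for $N\ge\max\{K,(K/K_1)^2\}$, one polyhedron describes the load region of hierarchical coded caching up to a universal factor, at the given cache sizes and for any depth. The tradeoff observed for HPDA schemes is a property of the network, and coded placement does not remove it. With three layers it can exceed any fixed multiplicative and additive gap.

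We have not optimized the constants or the subpacketization. We also do not know whether Theorem \ref{th-main} holds with a universal constant when $K\le N<(K/K_1)^2$. In that range the messages for the delayed demands may already reveal the whole library.

\appendix[Proof of Theorem \ref{th-main}, Part 2)]
Keep one child of the server and its subtree, and fix the other demands. This subnetwork has $n_1=K/K_1$ users, and $N\ge n_1^2$. By part 1), $(\bmu,62\bR)$ dominates a convex combination of the points $\Gamma'(a,b,g)$ that Definition \ref{def-poly} assigns to the subnetwork. These points are of three kinds.
\begin{itemize}
\item If $a\ge1$, then $\Gamma'(a,b,g)=\Gamma(a,b,g)\in\mathcal{P}$.
\item If $a=0$ and $g\ge2$, then $\Pi(0,b,n_1/(g-1))\in\mathcal{P}$ has the same memory as $\Gamma'(0,b,g)$ and at most twice its loads.
\item If $a=0$ and $g=1$, the point has no memory and has loads $\min\{n_{\ell-1},n_1\}$. We call it \emph{empty}.
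\end{itemize}
The memory vector of every nonempty point dominates $(n_j/n_1)\be_j$ for some $j\in[L]$. Let $\gamma$ be the total weight of the empty points.

Suppose that $\gamma\le1/2$. Match the empty weight with an equal weight of nonempty points. Replace each matched pair, with weight $\delta$ on each side, by $\Pi(0,j,2n_1)$ with weight $2\delta$, where $j$ belongs to the nonempty point as above. The memory used is $\delta(n_j/n_1)\be_j$, which is no more than before. The new loads are $2\delta\min\{n_{\ell-1},2n_1\}$, at most four times those of the empty side. Treat the unmatched points as in the list above. This shows that $(\bmu,248\bR)\in\mathcal{P}$.

Suppose that $\gamma>1/2$. Then $\min\{n_{\ell-1},n_1\}\le124R_\ell$ for all $\ell$. Put $\nu=\sum_j\mu_j/n_j$ and $s=\max\{n_1,1/\nu\}$. Combine the points $\Pi(0,j,s)$ with weights $\mu_j/(\nu n_j)$, or take $\Pi(0,L,\infty)$ if $\nu=0$. This uses memory at most $\bmu$. For $\ell\ge2$ its load is at most $n_{\ell-1}\le124R_\ell$. Its first load is $x=\min\{K,s\}$.

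If $x\le2n_1$, then $x\le248R_1$. Otherwise $x\le s=1/\nu$, and $\sigma=n_1\lfloor x/(2n_1)\rfloor$ lies between $x/4$ and $x/2$. The subtrees of $\sigma/n_1$ children of the server contain $\sigma$ users, and their caches hold at most $\sigma\nu N\le N/2$ files in total. Together with $\lceil N/\sigma\rceil$ suitable messages of the server, these caches determine the library. Since $\sigma\le K\le N$, we have $\lceil N/\sigma\rceil\le2N/\sigma$. Hence $(2N/\sigma)R_1\ge N/2$, and so $x\le4\sigma\le16R_1$. In both cases $(\bmu,248\bR)\in\mathcal{P}$. \hfill$\square$

\end{document}
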